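# A Short Convergence Proof for the Dual-Loop Iteration in Robust Mean Field Social Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Xu, Chen, Wang, Wu and Shen for their dual-loop iteration, which solves an indefinite stochastic algebraic Riccati equation. As in their work, we assume exact detectability and the existence of a positive semidefinite stabilizing solution. First, a single criterion turns every stability question in the two loops into a matrix inequality, so no existence theorem for Riccati equations is needed. Secondly, a bilinear completion of squares shows that the outer-loop trace errors satisfy $e_{k+1}\le c\,e_k(e_k-e_{k+1})$. This inequality gives convergence, a global linear rate and a quadratic rate at once. Finally, the same tools give rates for the inner loop started from a stabilizing gain, and input-to-state stability of each loop under sufficiently small disturbances.

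**Index Terms.** Indefinite Riccati equation, policy iteration, multiplicative noise, mean field social control, robustness.

## I. Introduction

In robust mean field social control, a large population minimizes a common cost against worst-case disturbances. For linear dynamics with multiplicative noise and quadratic costs, the decentralized strategies are determined by a stochastic algebraic Riccati equation (SARE) and a deterministic one (ARE) [2]. Both have indefinite quadratic terms.

For definite quadratic terms, the classical method is Kleinman's policy iteration [3], whose stochastic form was analyzed through positive operators by Damm and Hinrichsen [4]. Lanzon, Feng, Anderson and Rotkowitz [5] reduced the indefinite ARE to a sequence of definite ones and proved global convergence with a local quadratic rate. Their scheme was extended to state-dependent noise in [6], to control-dependent noise in [7], and to general zero-sum games under stochastic detectability in [8], [9]. Input-to-state stability (ISS) of policy iteration was studied in [10] and, for two nested loops, in [11].

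The closest work is that of Xu, Chen, Wang, Wu and Shen [1]. Their main result is the convergence of a dual-loop iteration under exact detectability [1, Theorems 1 and 2]. They supplement it with linear rates and small-disturbance ISS [1, Theorems 3–6].

### A. Motivation and contributions

The proofs in [1] and [5]–[8] treat each outer step as a new Riccati equation for the increment of the iterates. They check the hypotheses of an existence theorem for that equation and then apply the theorem. In [1] this takes two detectability arguments, and the inner loop takes a third. The limit must then be identified, and the rate requires another argument with two cases.

We replace these steps by two observations.

1. Under a Lyapunov inequality that holds at every step, a closed loop is stable exactly when the value matrix lies above the previous outer iterate (Lemma 1). This one statement starts the inner loop, keeps it stable, and shows that its limit is stabilizing. Thus the inner loop itself constructs the outer iterates.
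2. Completing the square with the optimal gains on the left and the current gains on the right gives an exact linear equation for the error. Its right-hand side is the product of the previous error and the last step. This identifies the limit and gives the rates.

We obtain Theorems 1–6 of [1], with the same numbering and no additional hypotheses. Apart from calculus, linear algebra and Itô's formula, the only result used without proof is the Perron–Frobenius theorem. The data-driven implementation in [1] is not considered.

Several ingredients are borrowed. The monotone scheme in Lemma 2 is Kleinman's [3]. Testing stability against a semidefinite eigenvector is standard [4], [13], and links between stability and the order of iterates occur in [5] and [8, Lemma 3.8]. A Sylvester equation containing two closed loops is the classical device for proving uniqueness of stabilizing solutions [12]; here it is applied to the iterates. The robustness proof combines local contraction with finite-time continuity, in the spirit of [10].

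### B. Organization and notations

Section II states the problem. Section III contains the whole convergence proof. Section IV gives the rates and robustness results, with proofs in the appendices. Section V presents an example, and Section VI concludes.

We write $\mathbb S^n$ for the real symmetric matrices, $|M|_W^2=M^\top WM$ and $|M|^2=M^\top M$. The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For $X\ge0$ we have $\|X\|\le\operatorname{Tr}X\le\sqrt n\|X\|$. For a linear operator $\mathscr T$, the adjoint is $\mathscr T^*$, and $s(\mathscr T)$ is the largest real part of an eigenvalue.

## II. Problem formulation

Each agent obeys

$$
\mathrm dx=(Ax+Bu+Gv)\,\mathrm dt+(Cx+Du)\,\mathrm dw, \tag{1}
$$

with state $x\in\mathbb R^n$, control $u$, disturbance $v$ and a scalar Brownian motion $w$. The cost has weights $Q\ge0$ and $R>0$, attenuation level $\gamma>0$, and mean field coupling matrix $\Gamma$.

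For $X\in\mathbb S^n$ with $R_X:=R+D^\top XD>0$, put

$$
\mathsf K(X)=R_X^{-1}(B^\top X+D^\top XC),\qquad \mathsf L(X)=\gamma^{-2}G^\top X .
$$

The indefinite SARE is

$$
\mathcal R(X):=A^\top X+XA+C^\top XC+Q-|\mathsf K(X)|^2_{R_X}+\gamma^2|\mathsf L(X)|^2=0. \tag{2}
$$

For the feedbacks $u=-Kx$ and $v=Lx$, define on $\mathbb S^n$

$$
\begin{aligned}
\mathscr L_{K,L}(X)&=(A-BK+GL)^\top X+X(A-BK+GL)+|C-DK|_X^2,\\
F_{K,L}(X)&=\mathscr L_{K,L}(X)+Q+|K|_R^2-\gamma^2|L|^2 .
\end{aligned}
$$

The pair $(K,L)$ is *stable* if $s(\mathscr L_{K,L})<0$. The following assumption is in force throughout.

**Assumption 1.**

(i) $[A,Q|C]$ is exactly detectable [13]. That is, every solution of $\mathrm dx=Ax\,\mathrm dt+Cx\,\mathrm dw$ with $x(0)\in\mathbb R^n$ and $Qx(t)=0$ a.s. for all $t\ge0$ satisfies $\mathbb E\|x(t)\|^2\to0$.

(ii) Equation (2) has a solution $P^*\ge0$ for which $(K^*,L^*):=(\mathsf K(P^*),\mathsf L(P^*))$ is stable.

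Both conditions are hypotheses of [1, Theorem 1]. Its remaining hypothesis, stabilizability, will not be needed separately.

Freezing the disturbance gain $L$ gives the $H_2$-type SARE

$$
F_{\mathsf K(P),L}(P)=0,\qquad R_P>0. \tag{3}
$$

A solution is *stabilizing* if $(\mathsf K(P),L)$ is stable. Let $\Omega$ be the set of $L$ for which such a solution exists. That solution is unique by (8) below. We denote it by $P_L$ and set $K_L=\mathsf K(P_L)$.

The *outer loop* of [1] is

$$
P^0=0,\qquad L^k=\mathsf L(P^k),\qquad P^{k+1}=P_{L^k},\qquad K^{k+1}=\mathsf K(P^{k+1}). \tag{4}
$$

For fixed $L$, the *inner loop* starts from a stable pair $(K_0,L)$ and solves

$$
F_{K_{j-1},L}(X_j)=0,\qquad K_j=\mathsf K(X_j),\qquad j=1,2,\dots \tag{5}
$$

When $L=L^{k-1}$, the matrices $X_j$ and $K_j$ are the $P^{(k,j)}$ and $K_p^{(k,j)}$ of [1]. The problem is to show that both loops are well defined and converge.

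## III. Convergence of the dual-loop iteration

### A. Useful concepts and results

For a pair $a=(K_a,L_a)$, write $A_a=A-BK_a+GL_a$ and $C_a=C-DK_a$. For two pairs $a,b$, define on $\mathbb R^{n\times n}$

$$
\begin{aligned}
\mathscr M_{ab}(X)&=A_a^\top X+XA_b+C_a^\top XC_b,\\
\mathscr F_{ab}(X)&=\mathscr M_{ab}(X)+Q+K_a^\top RK_b-\gamma^2L_a^\top L_b .
\end{aligned}
$$

For $a=b=(K,L)$, these restrict to $\mathscr L_{K,L}$ and $F_{K,L}$ on $\mathbb S^n$. If $X\in\mathbb S^n$ and $R_X>0$, multiplying out gives

$$
\mathscr F_{ab}(X)=\mathcal R(X)+(K_a-\mathsf K(X))^\top R_X(K_b-\mathsf K(X))-\gamma^2(L_a-\mathsf L(X))^\top(L_b-\mathsf L(X)). \tag{6}
$$

In particular, $\mathsf K(X)$ minimizes $F_{K,L}(X)$ over $K$, and $\mathsf L(X)$ maximizes it over $L$.

Let $\mathrm d\Phi_a=A_a\Phi_a\,\mathrm dt+C_a\Phi_a\,\mathrm dw$ and $\Phi_a(0)=I$, with the same $w$ for all pairs. Itô's formula gives

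$$
e^{t\mathscr M_{ab}}(X)=\mathbb E\big[\Phi_a(t)^\top X\Phi_b(t)\big]. \tag{7}
$$

Hence $e^{t\mathscr L_{K,L}}$ and its adjoint preserve the positive semidefinite cone for $t\ge0$. We record three standard consequences.

**Proposition 1.**

(a) If $(K,L)$ is stable and $F_{K,L}(X)\le F_{K,L}(Y)$, then $X\ge Y$.

(b) If $(K,L)$ is not stable, then $\mathscr L_{K,L}^*(Z)=\lambda Z$ for some $\lambda\ge0$ and some nonzero $Z\ge0$.

(c) If $\mathscr L_{0,0}^*(Z)=\lambda Z$ with $\lambda\ge0$, $Z\ge0$ and $QZ=0$, then $Z=0$.

*Proof.* (a) We have $X-Y=\int_0^\infty e^{t\mathscr L_{K,L}}\big(F_{K,L}(Y)-F_{K,L}(X)\big)\,\mathrm dt$.

(b) This is the Perron–Frobenius theorem for cones [14]: in finite dimension, if $e^{t\mathscr T}$ preserves a closed, convex, pointed cone with nonempty interior for all $t\ge0$, then $s(\mathscr T)$ is an eigenvalue with an eigenvector in the cone.

(c) Write $Z=\sum_iz_iz_i^\top$. The uncontrolled solutions with $x_i(0)=z_i$ satisfy $\sum_i\mathbb E[x_i(t)x_i(t)^\top]=e^{\lambda t}Z$. Thus $Qx_i(t)=0$ a.s., and Assumption 1(i) gives $e^{\lambda t}Z\to0$. $\square$

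By (6), any solution $P$ of (3) has $F_{K,L}(P)\ge0$ for all $K$. Proposition 1(a) therefore gives

$$
(K,L)\text{ stable and }F_{K,L}(X)\le0\quad\Longrightarrow\quad X\ge P. \tag{8}
$$

In particular, two stabilizing solutions of (3) dominate each other and so coincide. Note also that $P_{L^*}=P^*$.

**Definition 1.** A matrix $P$ is a *floor* for $L$ in either of the following cases:

1. $P=0$ and $L=0$;
2. $P=P_{\bar L}$ for some $\bar L\in\Omega$, and $L\in\{\bar L,\mathsf L(P)\}$.

**Lemma 1.** Let $P$ be a floor for $L$, and let $F_{K,L}(X)\le0$. Then $(K,L)$ is stable if and only if $X\ge P$.

*Proof.* Put $H=F_{K,L}(P)$. In case 1, $H=Q+|K|_R^2$. In case 2, put $\bar K=\mathsf K(P)$. Then (3) and (6) give $\mathcal R(P)=\gamma^2|\bar L-\mathsf L(P)|^2$, and so, for both choices of $L$,

$$
H=|K-\bar K|^2_{R_P}+\gamma^2|L-\bar L|^2 .
$$

Thus $H\ge0$ in each case, and stability implies $X\ge P$ by Proposition 1(a).

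Conversely, suppose that $X\ge P$ and that $(K,L)$ is not stable. With $\lambda$ and $Z$ from Proposition 1(b),

$$
0\le\lambda\langle X-P,Z\rangle=\langle\mathscr L_{K,L}(X-P),Z\rangle\le-\langle H,Z\rangle .
$$

So both semidefinite summands of $H$ annihilate $Z$. In case 1 this gives $QZ=0$ and $KZ=0$. Hence $\mathscr L^*_{0,0}(Z)=\lambda Z$, contrary to Proposition 1(c). In case 2 it gives $KZ=\bar KZ$ and $LZ=\bar LZ$. Hence $\mathscr L^*_{\bar K,\bar L}(Z)=\lambda Z$, contrary to the stability of $(\bar K,\bar L)$. $\square$

**Lemma 2.** Let $P$ be a floor for $L$, and let $(K_0,L)$ be stable. Then (5) is well defined and every $(K_j,L)$ is stable. Moreover, $L\in\Omega$ and $X_j$ decreases to $P_L\ge P$.

*Proof.* If $(K_{j-1},L)$ is stable, then $X_j$ exists uniquely, and $X_j\ge P$ by Lemma 1. Hence $R_{X_j}\ge R_P>0$, and (6) gives

$$
F_{K_j,L}(X_j)\le F_{K_{j-1},L}(X_j)=0 .
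$$

So $(K_j,L)$ is stable by Lemma 1, and $X_{j+1}\le X_j$ by Proposition 1(a). The sequence therefore decreases to some $X\ge P$. By continuity $X$ solves (3), and by Lemma 1 it is stabilizing. $\square$

**Lemma 3.** Fix $\mu>0$. As $a,b$ range over a bounded set of stable pairs with $s(\mathscr L_{K_a,L_a})<-2\mu$, the operators $\mathscr M_{ab}$ have uniformly bounded inverses.

*Proof.* By (7), $\mathbb E\|\Phi_a(t)\|^2=\operatorname{Tr}e^{t\mathscr L_{K_a,L_a}}(I)=O(e^{-2\mu t})$, and likewise $\mathbb E\|\Phi_b(t)\|^2=O(1)$. The Cauchy–Schwarz inequality in (7) gives $e^{t\mathscr M_{ab}}=O(e^{-\mu t})$ for each such $a,b$. So every eigenvalue of $\mathscr M_{ab}$ has real part at most $-\mu$, and $|\det\mathscr M_{ab}|\ge\mu^{n^2}$. The coefficients of $\mathscr M_{ab}$ are bounded, so Cramer's rule gives the claim. $\square$

### B. The outer-loop iteration

**Theorem 1.** Under Assumption 1, the iteration (4) is well defined and $0\le P^k\le P^{k+1}\le P^*$. There is $c>0$ such that $e_k:=\operatorname{Tr}(P^*-P^k)$ satisfies

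$$
e_{k+1}\le c\,e_k(e_k-e_{k+1}),\qquad k\ge0. \tag{9}
$$

Moreover, $P^k\to P^*$, $K^k\to K^*$ and $L^k\to L^*$.

*Proof.* Suppose that $0\le P^k\le P^*$ and that $P^k$ is a floor for $L^k$, as holds for $k=0$. By (6),

$$
F_{K^*,L^k}(P^*)=-\gamma^2|L^k-L^*|^2\le0,
$$

so $(K^*,L^k)$ is stable by Lemma 1. Lemma 2 with $K_0=K^*$ shows that $P^{k+1}$ exists and $P^{k+1}\ge P^k$, while (8) gives $P^{k+1}\le P^*$. By definition, $P^{k+1}$ is a floor for $L^{k+1}$. This completes the induction.

Now take the stable pairs $a=(K^*,L^*)$ and $b=(K^{k+1},L^k)$. We have $\mathscr F_{ab}(P^*)=0$ by (6), and $\mathscr F_{bb}(P^{k+1})=0$ by (3). Therefore, using (6) again,

$$
\begin{aligned}
\mathscr M_{ab}(P^{k+1}-P^*)&=\mathscr F_{ab}(P^{k+1})-\mathscr F_{bb}(P^{k+1})\\
&=\gamma^2(L^*-L^k)^\top(L^{k+1}-L^k)\\
&=\gamma^{-2}(P^*-P^k)\,GG^\top(P^{k+1}-P^k).
\end{aligned} \tag{10}
$$

The pair $a$ is fixed, and $b$ is bounded because $0\le P^k\le P^{k+1}\le P^*$. Thus Lemma 3 bounds $\mathscr M_{ab}^{-1}$ uniformly. The three differences of $P$-matrices in (10) are semidefinite, so taking norms gives (9).

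Finally, $e_k$ is nonnegative and nonincreasing, so $e_k-e_{k+1}\to0$. By (9), $e_k\to0$. The gains converge by continuity. $\square$

### C. The inner-loop iteration

**Theorem 2.** Under Assumption 1, let $L\in\Omega$ and let $(K_0,L)$ be stable. Then the iteration (5) has the following properties:

1. $(K_j,L)$ is stable for all $j\ge0$;
2. $X_j\ge X_{j+1}\ge P_L$ for all $j\ge1$;
3. $X_j\to P_L$ and $K_j\to K_L$.

In particular, for $L=L^{k-1}$ the limits are $P^k$ and $K^k$.

*Proof.* Apply Lemma 2 with the floor $P_L$. $\square$

The second equation of the mean field problem is a special case. Put $\Upsilon=R_{P^*}$, $\Theta=\Upsilon^{-1}D^\top P^*C$ and

$$
A_s=A-B\Theta,\qquad Q_s=|I-\Gamma|_Q^2+|C-D\Theta|^2_{P^*}+|\Theta|_R^2 .
$$

The indefinite ARE of [1] is (2) with $(A,C,D,Q,R)$ replaced by $(A_s,0,0,Q_s,\Upsilon)$.

**Corollary 1** ([1, Corollaries 1 and 2]). In addition to Assumption 1, suppose that $(A,Q^{1/2}(I-\Gamma))$ is detectable and that this ARE has a stabilizing solution $S^*\ge0$. Then Theorems 1 and 2 hold for the ARE, with $S^*$ in place of $P^*$.

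*Proof.* Without noise, exact detectability is ordinary detectability. Let $A_sz=\lambda z$ and $Q_sz=0$ with $\operatorname{Re}\lambda\ge0$. Then $\Theta z=0$ and $Q^{1/2}(I-\Gamma)z=0$. Hence $Az=\lambda z$, and so $z=0$. Thus Assumption 1 holds for the new data. $\square$

## IV. Rates and robustness of the dual-loop algorithm

The outer-loop rates follow by rearranging (9).

**Theorem 3.** Under Assumption 1, let $L^{k-1}$ be any element of $\Omega$ such that $P^k:=P_{L^{k-1}}$ satisfies $0\le P^k\le P^*$, and perform one step of (4). If $\zeta>0$ and $e_k\le\zeta$, then

$$
e_{k+1}\le\frac{c\,e_k^2}{1+c\,e_k}\le\alpha\,e_k,\qquad \alpha=\frac{c\zeta}{1+c\zeta}\in(0,1),
$$

where $c$ depends only on the problem data.

*Proof.* The derivation of (9), including its constant, used only that $0\le P^k\le P^*$ and that $P^k$ is a floor for $\mathsf L(P^k)$. $\square$

The inner loop obeys the same estimate, as proved in Appendix B.

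**Theorem 4.** Under Assumption 1, let $\Lambda\subset\Omega$ be compact and let $\rho>0$. There is $\tilde c>0$ with the following property. If $L\in\Lambda$, $(K_0,L)$ is stable and $d_j:=\operatorname{Tr}(X_j-P_L)\le\rho$, then

$$
d_{j+1}\le\frac{\tilde c\,d_j^2}{1+\tilde c\,d_j}\le\tilde\alpha\,d_j,\qquad \tilde\alpha=\frac{\tilde c\rho}{1+\tilde c\rho}\in(0,1).
$$

**Remark 1.** By Theorem 1, the set $\{L^k:k\ge0\}\cup\{L^*\}$ is a compact subset of $\Omega$. For given $\rho$, one constant $\tilde\alpha$ therefore serves all outer steps of (4).

We next allow additive errors $\delta_1,\delta_2,\dots$ in the gain updates, and write $\|\delta\|_\infty=\sup_j\|\delta_j\|$. The following ISS estimates are proved in Appendix C.

**Theorem 5.** Under Assumption 1, there are $\varepsilon,\kappa>0$ and $\alpha\in(0,1)$ such that, whenever $\|\delta\|_\infty<\varepsilon$, the iteration

$$
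\hat L^0=0,\qquad \hat P^k=P_{\hat L^{k-1}},\qquad \hat L^k=\mathsf L(\hat P^k)+\delta_k
$$

has all $\hat L^k\in\Omega$ and satisfies

$$
\|\hat P^k-P^*\|\le\kappa\,\alpha^{k-1}\|\hat P^1-P^*\|+\kappa\|\delta\|_\infty^2,\qquad k\ge1 .
$$

**Theorem 6.** Under Assumption 1, fix $\rho>0$ and $L\in\Omega$, for instance $L=\hat L^{k-1}$ from Theorem 5. There are $\tilde\varepsilon,\tilde\kappa>0$ and $\tilde\alpha\in(0,1)$ with the following property. Consider

$$
F_{\hat K_{j-1},L}(\hat X_j)=0,\qquad \hat K_j=\mathsf K(\hat X_j)+\delta_j,
$$

where $(\hat K_0,L)$ is stable, $\operatorname{Tr}(\hat X_1-P_L)\le\rho$ and $\|\delta\|_\infty<\tilde\varepsilon$. Then the iteration is well defined, all $(\hat K_j,L)$ are stable, and

$$
\|\hat X_j-P_L\|\le\tilde\kappa\,\tilde\alpha^{j-1}\|\hat X_1-P_L\|+\tilde\kappa\|\delta\|_\infty^2,\qquad j\ge1 .
$$

For $L=\hat L^{k-1}$ the reference point is $P_L=\hat P^k$, as in the proof of [1, Theorem 6].

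## V. Illustrative example

Take $n=1$, $A=-3/2$, $B=R=\gamma=1$, $G=\sqrt2$, $Q=2$ and $C=D=0$. Then $\mathcal R(X)=(X-1)(X-2)$, and Assumption 1 holds with $P^*=1$. Identity (10) becomes

$$
(1+2e_k-e_{k+1})\,e_{k+1}=2e_k(e_k-e_{k+1}),
$$

so (9) holds with $c=2$. The first errors are approximately $1,\ 0.438,\ 0.148,\ 0.0279,\ 0.0014$.

The example also shows why identifying the limit needs an argument. The proof of [1, Theorem 1] appeals at that point to uniqueness of the positive semidefinite solution of (2). Here there are two such solutions, although only one is stabilizing. Inequality (9) identifies the limit without any uniqueness statement for (2).

## VI. Conclusion

Under exact detectability and the existence of a positive semidefinite stabilizing solution, convergence of the dual-loop iteration rests on the stability criterion of Lemma 1 and the bilinear identity (6). The criterion makes both loops well defined and monotone. The identity determines the limit and the rates. Small-disturbance ISS then follows by an elementary perturbation argument.

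## Appendix A. Auxiliary results

The two lemmas below are used only for Theorems 4–6. For a stable pair $(K,L)$, let $P_{K,L}$ be the solution of $F_{K,L}(X)=0$.

**Lemma 4.** The set $\Omega$ is open, and $L\mapsto P_L$ is smooth with zero derivative at $L^*$. For $L\in\Omega$, the map $K\mapsto P_{K,L}$ is smooth on the open set where $(K,L)$ is stable, with zero derivative at $K_L$.

*Proof.* By (6), the $K$-derivative of $F_{K,L}(X)$ vanishes at $K=\mathsf K(X)$, and its $L$-derivative vanishes at $L=\mathsf L(X)$. Hence the $X$-derivatives of $F_{\mathsf K(X),L}(X)$ and $F_{K,L}(X)$ are $\mathscr L_{\mathsf K(X),L}$ and $\mathscr L_{K,L}$. These are invertible at stable pairs. Stability and $R_X>0$ are open conditions, so the implicit function theorem gives openness and smoothness. Implicit differentiation and the two vanishing partial derivatives give the remaining claims. $\square$

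**Lemma 5.** Let $\mathcal C\subset\mathbb S^n$ be compact, $X_*\in\mathcal C$ and $\alpha\in(0,1)$. Let $T(X,\delta)\in\mathbb S^n$ be smooth near $\mathcal C\times\{0\}$, with $T(X_*,0)=X_*$ and $T'(X_*,0)=0$. Then there are $\varepsilon,\kappa>0$ with the following property.

Suppose that $X_{j+1}=T(X_j,0)$ is a sequence in $\mathcal C$ with

$$
\|X_j-X_*\|\le\sqrt n\,\alpha^{j-1}\|X_1-X_*\|,\qquad j\ge1, \tag{11}
$$

and that $\eta:=\|\delta\|_\infty<\varepsilon$. Then the sequence $\hat X_1=X_1$, $\hat X_{j+1}=T(\hat X_j,\delta_j)$ is well defined, and

$$
\|\hat X_j-X_*\|\le\kappa\,\alpha^{j-1}\|X_1-X_*\|+\kappa\eta^2 .
$$

*Proof.* Use the norm $\|X\|+\|\delta\|$ on pairs. Choose $r>0$ so small that $T$ is smooth near the compact set

$$
\mathcal N=\{(X,\delta):\operatorname{dist}(X,\mathcal C)\le r,\ \|\delta\|\le r\},
$$

and that $\|T'\|\le1/2$ at the points of $\mathcal N$ with $\|X-X_*\|\le2r$. Let $M\ge1$ bound $\|T'\|$ on $\mathcal N$. By (11) there is an integer $q\ge1$, independent of the sequence, such that $\|X_j-X_*\|\le r$ for $j\ge q$. Set $\varepsilon=r(2M)^{-q}$.

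Put $h_j=\|\hat X_j-X_j\|$, so that $h_1=0$. As long as $h_j\le r$, the mean value inequality gives

$$
h_{j+1}\le M(h_j+\eta)\quad(j<q),\qquad h_{j+1}\le\tfrac12(h_j+\eta)\quad(j\ge q).
$$

By induction, $h_j\le(2M)^{\min(j,q)}\eta\le r$ for all $j$. So the perturbed sequence is well defined, with $(\hat X_j,\delta_j)\in\mathcal N$.

Taylor's theorem at $(X_*,0)$ and compactness give a constant $\beta$ such that $\|T(X,\delta)-X_*\|\le\beta(\|X-X_*\|+\|\delta\|)^2$ on $\mathcal N$. Consequently,

$$
\|\hat X_{j+1}-X_*\|\le2\beta\operatorname{diam}(\mathcal C)\,\|X_j-X_*\|+2\beta\big((2M)^q+1\big)^2\eta^2 .
$$

The claim follows from (11). $\square$

## Appendix B. Proof of Theorem 4

Take $a=(K_L,L)$ and $b=(K_j,L)$. By (3), (5) and (6), we have $\mathscr F_{ab}(P_L)=0=\mathscr F_{bb}(X_{j+1})$. As in (10),

$$
\mathscr M_{ab}(X_{j+1}-P_L)=(K_L-K_j)^\top R_{X_{j+1}}(K_j-K_{j+1}). \tag{12}
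$$

By Lemma 4, $P_L$ is continuous in $L$. Hence $s(\mathscr L_{K_L,L})$ has a negative maximum on $\Lambda$, and the set

$$
\{P_L+Y: L\in\Lambda,\ Y\ge0,\ \operatorname{Tr}Y\le\rho\}
$$

is compact. It contains $P_L$, $X_j$ and $X_{j+1}$ by Theorem 2. On this set $R_X>0$, so $\mathsf K$ is bounded and Lipschitz there. Lemma 3 and (12) now give $d_{j+1}\le\tilde c\,d_j(d_j-d_{j+1})$, which rearranges to the claim. $\square$

## Appendix C. Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Apply Lemma 5 with

$$
T(X,\delta)=P_{\mathsf L(X)+\delta},\qquad X_*=P^*,\qquad \mathcal C=\{P^k:k\ge1\}\cup\{P^*\}.
$$

By Theorem 1, $\mathcal C$ is compact and $\mathsf L(\mathcal C)\subset\Omega$. Lemma 4 gives the hypotheses on $T$, and Theorem 3 gives (11). $\square$

*Proof of Theorem 6.* Apply Lemma 5 with $T(X,\delta)=P_{\mathsf K(X)+\delta,\,L}$, $X_*=P_L$ and the compact set

$$
\mathcal C=\{X\ge P_L:\ \operatorname{Tr}(X-P_L)\le\rho,\ F_{\mathsf K(X),L}(X)\le0\}.
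$$

By Lemma 1, $(\mathsf K(X),L)$ is stable for every $X\in\mathcal C$, so Lemma 4 gives the hypotheses on $T$. The exact iterates started from $\hat K_0$ lie in $\mathcal C$ by the proof of Lemma 2. They satisfy (11) by Theorem 4 with $\Lambda=\{L\}$. $\square$
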